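# Robust Multi-objective Learning at the Optimal Variance-Dependent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner who sees $m$ decisions of a mentor and tries to improve on them as much as possible in all of $n$ objectives. Agarwal et al. (2014) showed that the worst-case regret is of order $\sqrt{\ln n/m}$. We give an algorithm that retains this bound and also achieves regret $O(\sigma\sqrt{\ln n/m}+\sqrt{n\ln K\ln n}/m)$. Here $K$ is the number of actions, and $\sigma$ bounds the standard deviation of an optimal rule's advantage over the mentor. The mentor is arbitrary, $\sigma$ is unknown, and both terms are necessary. If variance is replaced by the probability of disagreeing with the mentor, the dependence on $K$ disappears. In particular, the minimax regret with a rational mentor is $\Theta(\sqrt{\min\{n,m\}\ln n}/m)$, which answers a question of Agarwal et al.

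**Keywords:** multi-objective learning, apprenticeship learning, second-order bounds

## 1. Introduction

We consider a learner whose actions are scored on $n$ objectives, and who is never told how to trade them off. After observing a mentor on $m$ examples, the learner must produce a decision rule whose smallest expected gain over the mentor, across the objectives, is as large as possible. Agarwal et al. (2014) introduced this problem. They obtained regret $O(\sqrt{\ln n/m})$ against the best of all decision rules, and proved that this is tight in the worst case.

That rate is the error of estimating $n$ bounded means. However, the criterion involves only the *difference* between the payoffs of the learner and the mentor in the same context. Take their example of a travel assistant. Fares and durations vary greatly from trip to trip, yet the best itinerary may differ only slightly, or only rarely, from the one the user picks. We would like the regret to scale with the fluctuations of this difference. The difficulty is that the learner does not know the best rule and does not see the mentor at test time.

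**Our contributions.** We determine the minimax regret as a function of these fluctuations, up to absolute constants. The table gives the rates at a fixed, sufficiently high confidence level, for $n\ge4$ and $m\ge\ln n$. Each rate is capped by the one in the first row.

| Instances | Minimax regret |
|---|---|
| All (Agarwal et al., 2014) | $\sqrt{\ln n/m}$ |
| Optimal advantage has standard deviation at most $\sigma>0$; at most $K$ actions | $\sigma\sqrt{\ln n/m}+\sqrt{n\ln K\ln n}/m$ |
| Optimal play differs from the mentor with probability at most $\varepsilon$; any number of actions | $\sqrt{\varepsilon\ln n/m}+\sqrt{n\ln n}/m$ |

The upper bounds require no model of the mentor and no margin condition. The algorithms do not know $\sigma$, $\varepsilon$ or the distribution of contexts, and the benchmark remains the best of all decision rules. Without a mentor, we obtain the Bernstein-type bound $\sigma\sqrt{\ln n/m}+\ln n/m$. Our lower bounds show that such a bound is impossible with a mentor.

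**Organization of the paper.** Section 2 states the results, and Section 3 explains the main ideas. Sections 4 and 5 prove the two upper bounds. Section 6 proves that they are tight.

**Related work.** The closest work is that of Agarwal et al. (2014), which builds on Syed and Schapire (2008). We follow its plan of reducing to a game without a mentor and averaging the rules produced in a pass over the data. Agrawal and Devanur (2015) treat online stochastic versions with concave utilities, with general bounds that depend on the range of the payoffs. Devanur et al. (2011) obtain relative-error bounds for nonnegative allocation problems, and we borrow their greedy minimization of a potential. Our linear update factors come from the Prod algorithm (Cesa-Bianchi et al., 2007) and from mean estimation by betting (Waudby-Smith and Ramdas, 2024).

Fast rates are known for a reward that the mentor optimizes, or nearly optimizes. See Joshi et al. (2025) for finite reward classes, and Sakaue (2026) and Gupta et al. (2026) for linear rewards. These do not yield fast rates for our criterion, because even a rational mentor is usually far from optimal on each separate objective. Predicting a rational mentor's action does control all objectives, but at a rate of about $n/m$ (Daniely and Shalev-Shwartz, 2014; Fatemi et al., 2026). Foster et al. (2024) give variance-dependent bounds for matching a mentor from a known policy class.

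The idea of cloning the mentor and then correcting the clone's bias is due to Rajaraman et al. (2020) and Swamy et al. (2022), who use known dynamics or a simulator. Other tools are credited where they are used.

## 2. Problem formulation and main results

We use the relaxed feedback model of Agarwal et al. An example is a pair $(R,s)$ drawn from an unknown distribution $\mathcal D$. The *context matrix* $R$ has finitely many rows $R_a\in[-1,1]^n$, one for each action, where $n\ge2$. The vector $s\in[-1,1]^n$ holds the mentor's scores. If the mentor plays a pure action, then $s$ is a row of $R$. The learner receives $m$ independent examples.

A *decision rule* $p$ is a measurable map from context matrices to distributions over their rows. Let $X_p$ be a row drawn from $p(R)$, independently of $s$ given $R$. We call $X_p-s$ the *advantage* of $p$, and define

$$\mu(p)=\mathbb E[X_p-s],\qquad \mathtt{Perf}(p)=\min_o\mu_o(p),\qquad \mathtt{Reg}(p)=\mathtt{Perf}^*-\mathtt{Perf}(p),$$

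where $\mathtt{Perf}^*=\sup_p\mathtt{Perf}(p)$. The minimum over objectives $o$ equals the minimum over their convex combinations. The regret is always at most 2.

Call two rules *equivalent*, written $p'\sim p$, if $\mu(p')=\mu(p)$. Our two measures of difficulty are

$$\sigma^2(p)=\sup_{p'\sim p}\ \max_o\ \mathrm{Var}\big(X_{p'}(o)-s(o)\big),\qquad \varepsilon(p)=\sup_{p'\sim p}\ \Pr[X_{p'}\ne s].$$

They satisfy $\sigma^2(p)\le4\varepsilon(p)\le4$.

The suprema matter only when there are ties. For $w\in\mathbb R^n$, the *greedy rule* $a_w$ selects the first row maximizing $w\cdot R_a$, and we denote this row by $X_w$. Call $w$ *generic* if, almost surely, every maximizing row equals $X_w$. If $w$ is generic and $p\sim a_w$, then $w\cdot(X_w-X_p)$ is nonnegative with mean zero, so $X_p=X_w$ almost surely. In this case $\sigma(a_w)$ is just the largest standard deviation of a coordinate of $X_w-s$.

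**Main results.** The algorithms take a confidence parameter $\delta\in(0,1)$. Throughout, $L=\ln(10n/\delta)$, and $\lesssim$ hides an absolute constant.

**Theorem 1** *Suppose that each context has at most $K\ge2$ actions. There is an algorithm, given $K$ and $\delta$, whose output $\hat p$ satisfies, for every such $\mathcal D$ and with probability at least $1-\delta$,*

$$\mathtt{Reg}(\hat p)\ \lesssim\ \inf_p\left[\mathtt{Reg}(p)+\sigma(p)\sqrt{\frac Lm}\right]+\sqrt{\min\Big\{1,\frac{n\ln K+L}{m}\Big\}\frac Lm}.$$

Taking $p$ optimal and using $\sigma(p)\le2$ recovers the bound $O(\sqrt{\ln(n/\delta)/m})$ of Agarwal et al., whatever the value of $K$. The next theorem removes $K$ from the second term as well.

**Theorem 2** *There is an algorithm, given $\delta$, whose output $\hat p$ satisfies, for every $\mathcal D$ and with probability at least $1-\delta$,*

$$\mathtt{Reg}(\hat p)\ \lesssim\ \inf_p\left[\mathtt{Reg}(p)+\sqrt{\frac{\varepsilon(p)L}m}\right]+\sqrt{\min\Big\{1,\frac{n+L}{m}\Big\}\frac Lm}.$$

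Both bounds are tight, including their logarithms, even for mentors who play pure actions.

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds for all $n\ge4$, all $m\ge\ln n$, and every learner.*

*(a) For every $K\ge2$ and $\sigma\in(0,1]$, there is an instance with at most $K$ actions and an optimal rule $p^*$ with $\sigma(p^*)\le\sigma$, on which*

$$\Pr\left[\mathtt{Reg}(\hat p)\ge c\sqrt{\min\Big\{1,\ \sigma^2+\frac{n\ln K}m\Big\}\frac{\ln n}m}\right]\ge c.$$

*(b) For every $\varepsilon\in[0,1]$, there is an instance with at most two actions and an optimal rule $p^*$ with $\varepsilon(p^*)\le\varepsilon$, on which*

$$\Pr\left[\mathtt{Reg}(\hat p)\ge c\sqrt{\min\Big\{1,\ \varepsilon+\frac nm\Big\}\frac{\ln n}m}\right]\ge c.$$

**A special case: rational mentors.** Call the mentor *rational* if $s=X_q$ for some generic probability vector $q$. Agarwal et al. asked whether rationality permits a better bound. For such a mentor, every rule has $\mathtt{Perf}(p)\le q\cdot\mu(p)\le0$. Thus $a_q$ is optimal and $\varepsilon(a_q)=0$. At constant confidence, Theorem 2 gives regret $O(\sqrt{\min\{n,m\}\ln n}/m)$. This is the minimax rate, because our instance for Theorem 3(b) with $\varepsilon=0$ has a rational mentor.

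If the mentor departs from $X_q$ with probability $\varepsilon$, then $\mathtt{Reg}(a_q)\le4\varepsilon$, and the upper bound grows by only $O(\varepsilon)$. Some restriction on ties is necessary, as we show at the end of Section 6.

## 3. Intuition: two incomplete approaches, and why the mentor can be predicted

**Idea 1: use a second-order online learner.** The algorithm of Agarwal et al. plays best responses to weightings chosen by `Hedge`. One could replace `Hedge` by a learner with a variance-dependent guarantee, but the relevant variance would be that of the best responses.

For example, let $s=0$ and let the rows be $(0,0)$ and $(x,-x)$ for a uniformly random sign $x$. Always taking the first row is optimal and has no variance. The best response to any non-uniform weighting takes the second row half of the time, and has constant variance. We therefore make the choice of action itself averse to variance.

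**Idea 2: imitate the mentor.** A clone that errs with probability $\rho$ can lose order $\rho$ on an objective, and it makes no attempt to improve on the mentor. We use the clone only to reduce variance. The difference between its scores and the mentor's has variance $O(\rho)$, so the mean difference can be estimated to within about $\sqrt{\rho\ln n/m}$. For $\rho\approx n/m$, this is the second term of Theorem 2.

**Predicting an arbitrary mentor.** If $\sigma(p)$ is small, then the mentor's scores are close to the payoffs of $p$, up to a constant shift. The rule $p$ may be very complicated. A separation argument shows that, for the purpose of prediction, it can be replaced by a greedy rule, which has only $n$ parameters.

## 4. Variance-dependent regret: algorithm and analysis

**Tools: concentration and binary classification.** Consider $k$ i.i.d. variables with variance at most $\nu^2$ and values in an interval of length $b$. By Bernstein's inequality, each one-sided deviation of their average from its mean exceeds

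$$\nu\sqrt{2L/k}+bL/k \tag{1}$$

with probability at most $e^{-L}$. We also use the following result.

**Theorem 4 (Asilis, Høgsgaard and Velegkas, 2025)** *Let $\mathcal H$ be a binary class of VC dimension at most $d$, and let $\lambda\ge1$. There is a learner that, given $k$ i.i.d. labeled examples from any distribution, returns with probability at least $1-e^{-\lambda}$ a classifier $g$ with*

$$\mathrm{err}(g)\ \lesssim\ \inf_{g'\in\mathcal H}\mathrm{err}(g')+\frac{d+\lambda}k.$$

Their bound is $2.1\,\mathrm{err}^*+O(\sqrt{\mathrm{err}^*(d+\lambda)/k}+(d+\lambda)/k)$, where $\mathrm{err}^*$ is the infimum above. The stated form follows from it.

When we apply Theorem 4, to *discard* an example means to replace it by a dummy point with label $+1$, on which all of $\mathcal H$ predicts $+1$. This keeps the sample i.i.d. and leaves the VC dimension unchanged.

### 4.1. Special case: no mentor feedback

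In this subsection $s=0$. For later use, we let the payoffs be a known function $M=M(R)$ of the context, with the same shape as $R$ and with entries in $[-1,1]$. Rules may depend on $R$, while $\mu$, $\mathtt{Perf}$ and $\mathtt{Reg}$ refer to the payoffs $M$.

The algorithm first estimates the optimal value by a number $v$. For each objective, it then tracks the wealth of a gambler who bets that the payoff will exceed $v$. Actions are chosen to minimize the sum of the reciprocals of these wealths.

---

**Algorithm 1** (no mentor feedback)

**Given:** payoff matrices $M'_1,\dots,M'_k$ and $M_1,\dots,M_k$.

**Compute** $v=\max_{p_1,\dots,p_k}\min_o\frac1k\sum_t(p_t^\top M'_t)(o)$, where $p_t$ ranges over distributions on the rows of $M'_t$.

**For each** power of two $\eta\in[\frac1{8k},\frac14]$:

- Set $W_0(o)=1$ for all $o$.
- For $t=1,\dots,k$, define the rule $f_t$ and update the weights by

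$$f_t(M)=\operatorname*{argmin}_a\sum_o\frac{W_{t-1}(o)}{1-\eta\,(v-M(a,o))},$$

$$x_t(o)=\eta\,\big(v-M_t(f_t(M_t),o)\big),\qquad W_t(o)=\frac{W_{t-1}(o)}{1-x_t(o)}.$$

- Let $\hat p_\eta$ be the uniform mixture of $f_1,\dots,f_k$, and let

$$B(\eta)=\frac{L+\max\{0,\ \ln\sum_oW_k(o)\}}{\eta k}.$$

**Output** $\hat p=\hat p_{\hat\eta}$, where $\hat\eta$ minimizes $B$. All ties are broken in a fixed order.

---

**Theorem 5** *Fix any rule $p$, let $Z$ be the row of $M$ that it selects, and let $\nu^2=\max_o\mathrm{Var}(Z(o))$. With probability at least $1-5ne^{-L}$, Algorithm 1 satisfies $\mathtt{Reg}(\hat p)\le82r$, where*

$$r=\mathtt{Reg}(p)+\nu\sqrt{L/k}+L/k.$$

**Proof** We may assume $r\le1$. Write $V=\mathtt{Perf}^*$.

**Step 1** *Except with probability $(n+1)e^{-L}$, we have $V-2r\le v\le V+3r$.*

The rows that $p$ selects in $M'_1,\dots,M'_k$ are feasible in the definition of $v$. Applying (1) to each objective gives

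$$v\ge\mathtt{Perf}(p)-\nu\sqrt{2L/k}-2L/k\ge V-2r.$$

For the other direction, note that the set of achievable mean vectors is convex. By the minimax theorem, there is a probability vector $q$ such that $F=\max_a(Mq)_a$ has mean $V$. The number $v$ is at most the average of $F$ over $M'_1,\dots,M'_k$.

The variable $F-q\cdot Z$ lies in $[0,2]$ and has mean at most $\mathtt{Reg}(p)$. Hence the standard deviation of $F$ is at most $\nu+\sqrt{2\,\mathtt{Reg}(p)}$. By (1),

$$v\le V+\nu\sqrt{2L/k}+2\sqrt{\mathtt{Reg}(p)L/k}+2L/k\le V+3r.$$

From now on, we condition on a value of $v$ in this range. Let $\mathbb E_t$ denote expectation given $v$ and $M_1,\dots,M_{t-1}$.

**Step 2** *Except with probability $ne^{-L}$, we have $B(\hat\eta)\le40r$.*

Since $L/k\le r\le1$, the grid contains an $\eta$ with $L/(8kr)<\eta\le L/(4kr)$. For this $\eta$ we have $\eta\nu^2\le r/4$.

Fix $o$ and put $d=v-\mu_o(p)$. Then $d\le4r$ and $2\eta|d|\le1$. Using $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$, we obtain

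$$\mathbb E\,\frac1{1-\eta(v-Z(o))}\le1+\eta d+2\eta^2(d^2+\nu^2)\le1+\eta(d+|d|)+\frac{\eta r}2\le1+9\eta r.$$

The row chosen by $f_t$ makes the total weight no larger than the row chosen by $p$ would. Therefore

$$\mathbb E_t\sum_oW_t(o)\le(1+9\eta r)\sum_oW_{t-1}(o),$$

and so $\mathbb E\sum_oW_k(o)\le ne^{9L/4}$. By Markov's inequality, $\ln\sum_oW_k(o)\le4L$ except with probability $ne^{-L}$. In that case $B(\hat\eta)\le B(\eta)\le5L/(\eta k)\le40r$.

**Step 3** *Let $\eta_0=L/(40rk)$. Except with probability $2ne^{-L}$, every grid point $\eta\ge\eta_0$ satisfies $\mathtt{Perf}(\hat p_\eta)\ge v-B(\eta)-40r$.*

Fix $\eta$ and $o$, and consider

$$Y=\prod_{t=1}^k(1-x_t(o))\,e^{\mathbb E_tx_t(o)}.$$

Each factor is positive and has conditional mean at most 1, so $\mathbb EY\le1$. Since $f_t$ is determined before $M_t$ is drawn, $\mathbb E_tx_t(o)=\eta(v-\mu_o(f_t))$. Summing over $t$ gives

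$$v-\mu_o(\hat p_\eta)=\frac{\ln W_k(o)+\ln Y}{\eta k}\le B(\eta)+\frac{\ln Y}{\eta k}.$$

The last term exceeds $40r$ with probability at most $e^{-L\eta/\eta_0}$. Over the grid points $\eta\ge\eta_0$, these probabilities sum to at most $\sum_{i\ge0}e^{-2^iL}\le2e^{-L}$. A union bound over $o$ proves the claim.

**Finishing the proof.** By Step 2, $L/(\hat\eta k)\le B(\hat\eta)\le40r$, so $\hat\eta\ge\eta_0$. Step 3 then gives $\mathtt{Perf}(\hat p)\ge v-80r\ge V-82r$. ∎

### 4.2. The general case: relaxed mentor feedback

Agarwal et al. subtract $s$ from every row of $R$. This leaves best responses unchanged, so their rule does not need $s$ at test time. The rules in Algorithm 1 lack this invariance. We subtract a prediction of $s$ instead.

---

**Algorithm 2** (relaxed mentor feedback)

**Given:** four disjoint blocks of $k=\lfloor m/4\rfloor$ examples.

- **Learn** a predictor $h(R)\in[-1,1]^n$ of $s$ from the first block.
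- **Compute** the average $\hat u$ of $h(R)-s$ over the second block.
- **Call** Algorithm 1 on the last two blocks, where $M(R)$ has rows $\frac14(R_a-h(R)+\hat u)$.

**In the test phase:** given $R$, apply the resulting rule to $M(R)$.

---

Theorems 1 and 2 are trivial unless $m\ge\max\{4,L\}$, which we now assume. Then $k\ge m/8$.

**Lemma 6** *Condition on $h$, and let $\tau^2=\max_o\mathbb E(h_o(R)-s(o))^2$. For any fixed rule $p$, with probability at least $1-7ne^{-L}$,*

$$\mathtt{Reg}(\hat p)\lesssim\mathtt{Reg}(p)+(\sigma(p)+\tau)\sqrt{L/k}+L/k.$$

**Proof** Let $u=\mathbb E[h(R)-s]$. By (1), except with probability $2ne^{-L}$,

$$\|\hat u-u\|_\infty\le\tau\sqrt{2L/k}+4L/k.$$

Condition on $\hat u$. In the game with payoffs $M(R)$, any rule $p'$ has mean vector $\frac14(\mu(p')+\hat u-u)$. Thus four times its regret in that game is within $2\|\hat u-u\|_\infty$ of $\mathtt{Reg}(p')$.

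Moreover, $X_p-h(R)=(X_p-s)+(s-h(R))$. So each payoff of $p$ in that game has standard deviation at most $(\sigma(p)+\tau)/4$. The lemma now follows from Theorem 5. ∎

It remains to learn $h$. The next lemma lets us restrict attention to greedy rules.

**Lemma 7** *Let $\phi(x,s)$ be a bounded measurable function on $[-1,1]^n\times[-1,1]^n$. For every rule $p$ and every $\gamma>0$, there is a generic $w\in\mathbb R^n$ with*

$$\mathbb E\,\phi(X_w,s)\le\sup_{p'\sim p}\mathbb E\,\phi(X_{p'},s)+\gamma.$$

**Proof** Write $\Phi(p')=\mathbb E\,\phi(X_{p'},s)$, and let $\beta$ be the supremum in the statement. Let $\mathcal K\subset\mathbb R^{n+1}$ be the convex set of all pairs $(\mu(p'),\Phi(p'))$.

We first check that $\mathcal K$ is compact. The rules form a closed, bounded, convex subset of the Hilbert space of square-integrable $\ell_2$-valued functions of $R$, so they form a weakly compact set. The contribution to $(\mu,\Phi)$ from contexts with at most $N$ rows is weakly continuous. As $N\to\infty$, it converges to $(\mu,\Phi)$ uniformly over rules. Hence $\mathcal K$ is a continuous image of a compact set.

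The point $(\mu(p),\beta+\gamma)$ lies outside $\mathcal K$. By strict separation, there are $w\in\mathbb R^n$ and $\alpha\in\mathbb R$ such that

$$\max_{p'}\big[w\cdot\mu(p')+\alpha\Phi(p')\big]<w\cdot\mu(p)+\alpha(\beta+\gamma).$$

This inequality survives a small perturbation of $w$. For each matrix, the vectors $w$ that tie two distinct rows form a null set, so almost every $w$ is generic by Fubini's theorem. We may therefore take $w$ generic.

Setting $p'=p$ shows that $\alpha>0$. Now set $p'=a_w$. Since $w\cdot\mu(a_w)\ge w\cdot\mu(p)$, we obtain $\Phi(a_w)<\beta+\gamma$. ∎

To learn $h$ without losing a factor of $\ln m$, we reduce regression to classification, following the probing reduction of Langford and Zadrozny (2005).

**Lemma 8** *Suppose that each context has at most $K$ actions. From $k$ examples one can learn $h$ such that, for any fixed rule $p$, with probability at least $1-ne^{-L}$,*

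$$\tau^2\lesssim\sigma^2(p)+\frac{n\ln K+L}k.$$

**Proof** We treat each objective $o$ separately, with failure probability $e^{-L}$. Write $y=s(o)$, and let $\mathrm{sign}(0)=1$. Let $\mathcal F$ consist of the functions $R\mapsto X_w(o)-b$, for $w\in\mathbb R^n$ and $b\in\mathbb R$. Lemma 7, applied to $\phi(x,s)=(x(o)-\mu_o(p)-s(o))^2$, gives

$$\inf_{f\in\mathcal F}\mathbb E(f(R)-y)^2\le\sigma^2(p). \tag{2}$$

Let $\mathcal H$ consist of the classifiers $(R,\theta)\mapsto\mathrm{sign}(f(R)-\theta)$ with $f\in\mathcal F$. On $N\ge n$ points, the choices of $a_w$ are determined by at most $NK^2$ tests of the form $w\cdot(R_a-R_{a'})\ge0$. By Sauer's lemma for halfspaces, these tests have at most $(eNK^2/n)^n$ joint outcomes. For each outcome, varying $b$ produces at most $N+1$ labelings. A shattered set therefore has $2^N\le(N+1)(eNK^2/n)^n$, so $\mathcal H$ has VC dimension $O(n\ln K)$.

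For each example, draw $\theta$ uniformly from $[-1,1]$. With probability $|y-\theta|/2$, keep the point $(R,\theta)$ with label $\mathrm{sign}(y-\theta)$. Otherwise discard it. Apart from the dummy point, a classifier $g$ has error

$$\frac14\,\mathbb E\int_A|y-\theta|\,d\theta,\qquad\text{where } A=\{\theta\in[-1,1]:g(R,\theta)\ne\mathrm{sign}(y-\theta)\}.$$

For the classifier defined by $f$, the set $A$ lies between $y$ and $f(R)$, so the error is at most $\frac18\mathbb E(f(R)-y)^2$. By (2), Theorem 4 returns $g$ with $\mathrm{err}(g)\lesssim\sigma^2(p)+(n\ln K+L)/k$.

Set $h_o(R)=\frac12\int_{-1}^1g(R,\theta)\,d\theta$. Since $y=\frac12\int_{-1}^1\mathrm{sign}(y-\theta)\,d\theta$, we have $|h_o(R)-y|\le|A|$, where $|A|$ is the Lebesgue measure of $A$. Every set $A$ satisfies $\int_A|y-\theta|\,d\theta\ge|A|^2/4$. Hence $\mathbb E(h_o(R)-y)^2\le16\,\mathrm{err}(g)$. ∎

**Proof of Theorem 1** Fix a rule $p$ within $L/m$ of the infimum, and run Algorithm 2 with the predictor of Lemma 8. Since $\tau\le2$ always, that lemma gives

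$$\tau\lesssim\sigma(p)+\sqrt{\min\{1,(n\ln K+L)/m\}}.$$

Substitute this into Lemma 6. The term $L/m$ is at most the last term of the theorem, because $m\ge L$. The total failure probability is at most $8ne^{-L}\le\delta$. ∎

## 5. An algorithm for arbitrarily many actions

For Theorem 2, we predict the mentor's row exactly. The general multiclass bounds of Li et al. (2026) carry logarithmic factors that we need to avoid, so we give a direct argument. It combines compression for linear rules (Daniely and Shalev-Shwartz, 2014) with a recursion in the spirit of Schapire (1990) and Hanneke (2016).

**Lemma 9** *Let $\lambda\ge1$. There is a learner that, from $k$ examples, returns a map $h$ selecting a row of each context, with the following guarantee. For any fixed generic $w^\circ$, with $\varepsilon_0=\Pr[X_{w^\circ}\ne s]$, with probability at least $1-e^{-\lambda}$,*

$$\Pr[h(R)\ne s]\le C_0\Big(\varepsilon_0+\frac{n+\lambda}k\Big),$$

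*where $C_0$ is an absolute constant.*

**Proof** Put $A=\varepsilon_0k+n+\lambda$. We show that the error is at most $C_0A/k$ by induction on $k$, simultaneously for all $\lambda$. If $k<12n$, any map will do, provided $C_0\ge12$.

Otherwise, form three blocks of $k'=\lfloor k/3\rfloor\ge k/4$ examples. Let $\lambda'=\lambda+\ln4$, and let $A'=\varepsilon_0k'+n+\lambda'$, so that $A'\le2A$.

**Step 1** *Learn a first guess.* Apply the learner recursively to the first block, with parameter $\lambda'$, to obtain $h_1$. Let $E=\{(R,s):h_1(R)\ne s\}$ and $\rho=\Pr[E]$. Except with probability $e^{-\lambda'}$, we have $k'\rho\le2C_0A$. Condition on such an $h_1$.

**Step 2** *Learn a second guess for use on $E$.* Let $I$ be a set of examples whose score vectors are rows of their contexts. Define $w_I$, when it exists, as the shortest vector satisfying

$$w\cdot(s-R_a)\ge1\quad\text{for all }(R,s)\in I\text{ and all rows }R_a\ne s.$$

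The greedy rule for $w_I$ is correct on $I$. By the optimality conditions and Carathéodory's theorem for cones, $w_I$ is a nonnegative combination of at most $n$ active constraint normals. These conditions are also sufficient, so $w_I=w_J$ for some $J\subseteq I$ with $|J|\le n$.

The *candidates* are the vectors $w_J$, where $J$ consists of at most $n$ examples of the second block, all lying in $E$. Let $h_2$ be the greedy rule of the candidate that makes the fewest mistakes on the examples of this block that lie in $E$.

By a Chernoff bound, $w^\circ$ makes at most $t=2\varepsilon_0k'+\lambda'$ mistakes on the block, except with probability $e^{-\lambda'}$. Let $I$ be the examples of the block in $E$ on which $w^\circ$ is correct. Since $w^\circ$ is generic, a multiple of it is almost surely feasible for $I$. Then $w_I$ is a candidate, so $h_2$ makes at most $t$ mistakes in $E$.

Now fix an index set $J$ of size $j\le n$. Its examples all lie in $E$ with probability $\rho^j$. Condition on these examples, and suppose that $w_J$ exists and has $\Pr[E\text{ and }X_{w_J}\ne s]>\alpha$. There are at least $k'/2$ other examples in the block. By a Chernoff bound, $w_J$ makes at most $t$ mistakes in $E$ on them with probability at most $e^{t-\alpha k'/4}$.

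To sum over $J$, put $z=\max\{1,k'\rho/n\}$ and note that

$$\sum_{j\le n}\binom{k'}j\rho^j\le\sum_{j\le n}\frac{(nz)^j}{j!}\le(ez)^n.$$

Choose $\alpha=4(t+n+n\ln z+\lambda')/k'$. Then, except with probability $2e^{-\lambda'}$ in this step,

$$\Pr\big[s\notin\{h_1(R),h_2(R)\}\big]\le\alpha\le\frac{8A'+4n\ln z}{k'}. \tag{3}$$

**Step 3** *Choose between the guesses.* In the third block, keep the examples with $h_1(R)\ne h_2(R)$ and $s\in\{h_1(R),h_2(R)\}$, and discard the rest. Represent a kept example by the vector $h_1(R)-h_2(R)$. Label it $+1$ if $s=h_1(R)$, and $-1$ otherwise.

The homogeneous halfspace with normal $w^\circ$ has error at most $\varepsilon_0$. Except with probability $e^{-\lambda'}$, Theorem 4 therefore returns $g$ with $\mathrm{err}(g)\lesssim A'/k'$. Let $h$ follow $h_1$ when $g(h_1(R)-h_2(R))=+1$, and follow $h_2$ otherwise.

**Finishing the proof.** The error of $h$ is at most $\mathrm{err}(g)$ plus the probability in (3). By Step 1,

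$$n\ln z\le n\ln(2C_0A/n)\le A\,(1+\ln(2C_0)).$$

So the error is at most $C_1(1+\ln(2C_0))A/k$, where the absolute constant $C_1$ does not depend on $C_0$. For large enough $C_0$, this is at most $C_0A/k$. The total failure probability is at most $4e^{-\lambda'}=e^{-\lambda}$. ∎

**Proof of Theorem 2** Fix a rule $p$ within $L/m$ of the infimum. Lemma 7, applied to $\phi(x,s)=\mathbf 1[x\ne s]$, gives a generic $w^\circ$ with $\varepsilon_0\le\varepsilon(p)+1/k$. Run Algorithm 2 with the predictor of Lemma 9 and $\lambda=L$. Except with probability $e^{-L}$,

$$\tau^2\le4\Pr[h(R)\ne s]\lesssim\varepsilon(p)+\min\{1,(n+L)/m\}.$$

The theorem follows from Lemma 6 and the inequality $\sigma^2(p)\le4\varepsilon(p)$. ∎

## 6. Lower bound

We prove Theorem 3 using three families of instances with a common structure. Let

$$b=\min\{\lfloor n/4\rfloor,\ m,\ \lfloor\log_2(n/2)\rfloor\},\qquad J_0=b\left\lfloor\frac{\min\{\lfloor n/4\rfloor,m\}}b\right\rfloor.$$

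Then $b\gtrsim\ln n$, $\ \min\{n,m\}\lesssim J_0\le m$, and $2^b+2J_0\le n$.

Contexts come in $J$ *types*, divided equally among $b$ *groups*. Each type has probability $\pi$. Any unassigned probability goes to a context with a single zero row.

There are $2^b$ *test objectives*, indexed by $\chi\in\{\pm1\}^b$. Every row of a typed context has a *sign* $y\in\{\pm1\}$. If the type belongs to group $i$, the row pays $y\chi_i$ on objective $\chi$. In two of the families, each type also has two *private objectives*, on which contexts of other types pay zero. We duplicate a test objective to bring the total to $n$.

Let $\Delta_j$ be the expected sign chosen by $\hat p$ minus the expected sign chosen by the mentor, given type $j$. On the worst test objective, the typed contexts contribute $-\pi G(\Delta)$ to the expected advantage, where

$$G(\Delta)=\sum_{i=1}^b\Big|\sum_{j\in\text{group }i}\Delta_j\Big|.$$

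In each family we will check that

$$\mathtt{Reg}(\hat p)\ge\pi\,G(\Delta). \tag{4}$$

Each type has a hidden parameter $\omega_j$, and these are drawn independently. Let $\mathcal S$ denote the training sample together with the learner's random bits. In all three families the likelihood factorizes over $j$, so the $\omega_j$ remain independent given $\mathcal S$. Also, $\Delta_j$ is a function of $\mathcal S$ and $\omega_j$. Let $\omega'$ be a second, conditionally independent draw from the posterior, and let $\Delta'$ be the corresponding vector.

**Lemma 10** *Suppose that (4) holds and that $\Pr[|\Delta_j-\Delta_j'|\ge\gamma]\ge1/32$ for every $j$. Then for some fixed $\omega$, with probability at least an absolute constant, $\mathtt{Reg}(\hat p)\gtrsim\pi\gamma\sqrt{Jb}$.*

**Proof** We use twice the fact that a $[0,1]$-valued variable with mean at least $a$ is at least $a/2$ with probability at least $a/2$.

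Put $d_j=\Delta_j-\Delta'_j$ and fix a group. With probability at least $1/64$, at least a $1/64$ fraction of its types have $|d_j|\ge\gamma$. Given $\mathcal S$, the $d_j$ are independent and symmetric. Given also their magnitudes, their sum over the group is a Rademacher sum. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation with probability at least $3/16$.

Thus each group contributes $\gtrsim\gamma\sqrt{J/b}$ to $G(d)$ with constant probability. It follows that, with constant probability, a constant fraction of the groups do so. In that case $G(d)\gtrsim\gamma\sqrt{Jb}$.

Finally, $G(d)\le G(\Delta)+G(\Delta')$, and the two terms on the right have the same law. Hence $G(\Delta)\gtrsim\gamma\sqrt{Jb}$ with constant probability. Averaging over the prior gives a fixed $\omega$ for which this holds. ∎

We also need a standard fact about coins. Let $N\ge1$ and $\gamma=1/\sqrt{8N}$, and let $\theta$ be uniform on $\{\pm\gamma\}$. Suppose that we observe at most $N$ independent signs of mean $\theta$, and then draw $\theta'$ from the posterior. Then

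$$\Pr[\theta'\ne\theta]\ge1/4. \tag{5}$$

Indeed, the KL divergence between the two laws of the observations is at most $4\gamma^2N=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So every estimator of $\theta$, including $\theta'$, errs with probability at least $1/4$.

**Step 1** *A rational mentor with two actions forces regret $\gtrsim\sqrt{\min\{n,m\}\ln n}/m$.*

Take $J=J_0$ and $\pi=1/(2m)$. A context of type $j$ has two rows, one of each sign. The private objectives are named $(j,+1)$ and $(j,-1)$. The row of sign $y$ pays 1 on $(j,y)$ and 0 on $(j,-y)$.

The mentor plays the sign $\omega_j$, which is uniform on $\{\pm1\}$. This is the unique best response to the uniform weighting of the objectives $(j,\omega_j)$. So the mentor is rational, $\mathtt{Perf}^*=0$, and (4) holds.

Type $j$ is absent from the sample with probability at least $1/2$. In that case $|\Delta_j-\Delta_j'|=2$ with probability $1/2$. Lemma 10 gives regret $\gtrsim\sqrt{J_0b}/m$.

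**Step 2** *If $n/m\le\varepsilon\le1$, there are instances with two actions, on which every rule has $\varepsilon(p)\le\varepsilon$, that force regret $\gtrsim\sqrt{\varepsilon\ln n/m}$.*

Take $J=b$ and $\pi=\varepsilon/b$, with no private objectives. Each typed context has one row of each sign. Let $N=4\pi m\ge1$ and $\gamma=1/\sqrt{8N}$. On type $j$, the mentor plays a random sign of mean $\omega_j$, where $\omega_j$ is uniform on $\{\pm\gamma\}$.

The typed contexts have total probability $\varepsilon$, so $\varepsilon(p)\le\varepsilon$ for all $p$. Playing the mentor's distribution has performance zero, so (4) holds.

By Markov's inequality, type $j$ appears at most $N$ times with probability at least $3/4$. By (5), $|\Delta_j-\Delta'_j|=2\gamma$ with probability at least $3/16$. Lemma 10 gives regret $\gtrsim\pi\gamma b\gtrsim\sqrt{\varepsilon b/m}$.

**Step 3** *If $K\ge5$ and $\sigma>0$, there are instances with at most $K$ actions and $\sigma(p^*)\le\sigma$ that force regret $\gtrsim\sqrt{\min\{n\ln K,m\}\ln n}/m$.*

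Take $J=J_0$ and

$$N=\min\{\lfloor\log_2(K-3)\rfloor,\lfloor m/J\rfloor\},\quad \pi=\frac N{4m},\quad\gamma=\frac1{\sqrt{8N}},\quad\zeta=\min\Big\{\frac{\sigma^2}2,\frac1{4m}\Big\}.$$

Then $N\ge1$, $\zeta\le\pi$, and $J\pi+\zeta\le1$. Let $H=2^N+1$, and fix distinct Euclidean unit vectors $z_1,\dots,z_H\in\mathbb R^2$ with positive coordinates. The parameter $\omega_j=(\kappa_j,\theta_j)$ is uniform on $\{1,\dots,H\}\times\{\pm\gamma\}$.

To generate a context of type $j$, draw independent signs $y_1,\dots,y_H$. The sign $y_{\kappa_j}$ has mean $\theta_j$, and the others have mean zero. Row $i\le H$ has sign $y_i$ and pays $(\zeta/\pi)z_i$ on the private objectives of type $j$. Two further rows, one of each sign, pay zero on these objectives. Of these two, the mentor plays the one with sign $y_{\kappa_j}$. There are $H+2\le K$ rows in all.

There is also a *rare* context, of probability $\zeta$. It has a zero row, which the mentor plays, and a *bonus* row. The bonus row pays 1 on each test objective and $(1,1)-z_{\kappa_j}$ on the private objectives of each type $j$.

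*The optimal rule.* Let $p^*$ play row $\kappa_j$ on type $j$ and the bonus row on the rare context. Then $\mu_o(p^*)=\zeta$ for every $o$.

Let $q$ be the weighting supported on the private objectives and proportional to $(z_{\kappa_1},\dots,z_{\kappa_J})$. We have $z_\kappa\cdot z_i<1$ for $i\ne\kappa$, and $z_\kappa\cdot((1,1)-z_\kappa)>0$. So $q$ is generic and $p^*=a_q$. Every rule therefore satisfies $\mathtt{Perf}(p)\le q\cdot\mu(p)\le q\cdot\mu(p^*)=\zeta$, and $p^*$ is optimal.

Each coordinate of the advantage of $p^*$ has second moment at most $\zeta+\pi(\zeta/\pi)^2\le2\zeta$. Since $q$ is generic, $\sigma(p^*)\le\sigma$. The rare context adds at most $\zeta$ to the expected advantage on any test objective, so (4) holds.

*The learner's uncertainty.* Fix $j$ and drop it from the notation. Given $\mathcal S$, the expected sign that $\hat p$ plays on this type is a function $f(y_1,\dots,y_H)\in[-1,1]$. Let $f_0=\mathbb Ef$ and $f_i=\mathbb E[fy_i]$, where these expectations are over uniform signs. The true law of the signs has density $1+\theta y_\kappa$ with respect to the uniform law, so

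$$\Delta=f_0-\theta(1-f_\kappa).$$

If $\kappa\ne\kappa'$, then $f_\kappa+f_{\kappa'}\le\mathbb E|y_\kappa+y_{\kappa'}|=1$. Hence, whenever $\kappa'\ne\kappa$ and $\theta'\ne\theta$,

$$|\Delta-\Delta'|=\gamma\,(2-f_\kappa-f_{\kappa'})\ge\gamma.$$

With probability at least $1/2$, the sample contains no rare context and at most $N$ contexts of this type. Condition on such a sequence of types. Under the posterior, $\theta'$ and $\kappa'$ are independent. The law of $\theta'$ depends only on the mentor's signs, so $\theta'\ne\theta$ with probability at least $1/4$ by (5).

The index $\kappa'$ is uniform among those $i$ for which $y_i$ matched the mentor's sign in every example of this type. Whatever the mentor's signs, each of the $2^N$ indices $i\ne\kappa$ has this property independently, with probability at least $2^{-N}$. So, given $\theta$, $\theta'$ and the mentor's signs, we have $\kappa'\ne\kappa$ with probability at least $(1-1/e)/2\ge1/4$.

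Altogether, $\Pr[|\Delta-\Delta'|\ge\gamma]\ge1/32$. Lemma 10 gives regret $\gtrsim\pi\gamma\sqrt{Jb}\gtrsim\sqrt{NJb}/m$. The claim follows because $NJ\gtrsim\min\{n\ln K,m\}$.

**Finishing the proof.** For part (b), use Step 1 if $\varepsilon\le n/m$, and Step 2 otherwise.

For part (a), first suppose that $\sigma^2\le8n\ln K/m$. Use Step 3 if $K\ge5$. If $K\le4$, use Step 1, where $\sigma(p^*)=0$. In the remaining case $\sigma^2/4\ge n/m$, and we use Step 2 with $\varepsilon=\sigma^2/4$. There $\sigma^2(p^*)\le4\varepsilon=\sigma^2$. ∎

**Why ties matter.** In Step 1, replace all private objectives by a single objective on which both rows of type $j$ pay $j/J$. We can then take $J=b\lfloor m/b\rfloor$, and the same proof gives regret $\gtrsim\sqrt{\ln n/m}$.

Here the mentor is itself an optimal rule, and its advantage is identically zero. It also maximizes the new objective, although always with a tie. Thus the supremum over equivalent rules cannot be dropped from $\sigma(p)$ or $\varepsilon(p)$. Nor can a rational mentor be allowed to break ties arbitrarily.

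## 7. Conclusions and open questions

We have shown that the regret of robust multi-objective learning scales with the fluctuations of the best rule's advantage over the mentor. There is an additional cost for predicting the mentor, and we have determined it up to constants. It depends on the number of actions when fluctuations are measured by variance, but not when they are measured by disagreement.

Our guarantees are statistical. Algorithm 1 runs in polynomial time, but the predictors rely on agnostic classification, and we do not claim that they are efficient. It is open whether Theorems 1 and 2 can be achieved in polynomial time.

Unlike the algorithm of Agarwal et al., ours take $\delta$ as an input. It would be interesting to obtain the variance-dependent bounds for all confidence levels with a single rule.

## References

A. Agarwal, A. Badanidiyuru, M. Dudík, R. E. Schapire, and A. Slivkins. Robust multi-objective learning with mentor feedback. In *COLT*, 2014.

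S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

J. Asilis, M. M. Høgsgaard, and G. Velegkas. On agnostic PAC learning in the small error regime. arXiv:2502.09496, 2025.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. In *EC*, 2011.

P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*, 2024.

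A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. In *AISTATS*, 2005.

X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

N. Rajaraman, L. F. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. In *NeurIPS*, 2020.

S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5, 1990.

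G. Swamy, N. Rajaraman, M. Peng, S. Choudhury, J. A. Bagnell, Z. S. Wu, J. Jiao, and K. Ramchandran. Minimax optimal online imitation learning via replay estimation. In *NeurIPS*, 2022.

U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. In *NIPS 20*, 2008.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86, 2024.
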